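# PAC$^m$-Bayes at the Price of One Sample

Claude

*Autonomous unpublished manuscript*

### Sharp Predictive Risk Bounds for the Multi-Sample Loss

## Abstract

The PAC$^m$ loss of Morningstar, Alemi and Dillon bounds the predictive risk of a posterior using $m$ draws from it. For $s^2$-sub-Gaussian log-likelihoods and inverse temperature $\beta$, their bound has slack $\frac12s^2\beta m+(1+\frac1{\beta m})\log m$. We prove that when $\beta m$ is below a threshold, the same loss has the single-sample slack $\frac12s^2\beta$, up to a remainder exponentially small in $1/(\beta m)$. For $s\ge1$ the resulting generalization gap is $O(s\sqrt{\mathrm{KL}/n}+s^4m\,\mathrm{KL}/n)$. Lower bounds show that both terms are necessary and that the threshold has the right order.

## 1 INTRODUCTION

Here are two guarantees for the same loss, with confidence terms and an exponentially small remainder left out:

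$$
\begin{aligned}
\text{predictive risk}&\le \mathrm{PAC}^m+\tfrac12s^2\beta m+\big(1+\tfrac1{\beta m}\big)\log m,\\
\text{predictive risk}&\le \mathrm{PAC}^m+\tfrac12s^2\beta .
\end{aligned}
$$

The first is due to Morningstar et al. (2022). Its slack exceeds $\log m$ however much data we collect. The second, proved here for small $\beta m$, charges nothing for the extra samples.

Those samples matter under misspecification. A mixture of wrong models can predict better than any one of them, and a single-sample loss cannot see this advantage (Masegosa, 2020). The multi-sample loss sees more of it as $m$ grows. We ask how far $m$ can grow before generalization suffers.

Our contributions are:

1. We prove that the PAC$^m$ loss satisfies the single-sample PAC-Bayes bound, with the same leading constant (Theorem 1).
2. We deduce that $m$ can reach order $\sqrt{n/\mathrm{KL}}$ without changing the order of the generalization gap. This gives the PAC$^m$ minimizer an excess predictive risk of order $n^{-1/2}$ (Corollaries 1 and 2).
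3. We show that the dependence on $m$, $n$ and $\mathrm{KL}$ is optimal, and that no vanishing slack is possible once $\beta m$ is a constant factor above our threshold (Theorem 2).

## 2 PREDICTIVE AND MULTI-SAMPLE RISKS

Let $X_1,\dots,X_n$ be independent draws from $\nu$. Let $p(x|\theta)\in(0,\infty)$ be a jointly measurable likelihood, and let $r$ be a prior chosen independently of the data. A distribution $q$ over parameters predicts with $p_q(x)=\mathbb E_q\,p(x|\Theta)$. Its true and empirical *predictive risks* are

$$
\mathcal P[q]=-\mathbb E_\nu\log p_q(X),\qquad \overline{\mathcal P}[q]=-\frac1n\sum_{i=1}^n\log p_q(X_i).
$$

Estimating $p_q$ from $m$ independent draws gives the *multi-sample risk*

$$
\mathcal G_m[q]=-\mathbb E_\nu\mathbb E_{q^m}\log\frac1m\sum_{j=1}^m p(X|\Theta_j).
$$

Its empirical version $\overline{\mathcal G}_m[q]$ replaces $\mathbb E_\nu$ by the sample average. At $m=1$ these are the inferential risks. By Jensen's inequality $\mathcal P\le\mathcal G_m$, and we call $\mathcal G_m-\mathcal P$ the *Jensen gap*.

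Write $\mathrm{KL}[q]=\mathrm{KL}(q\|r)$. We consider only $q$ with $\mathrm{KL}[q]<\infty$. The loss under study is

$$
\mathrm{PAC}^m[q]=\overline{\mathcal G}_m[q]+\frac{\mathrm{KL}[q]}{\beta n}.
$$

We work under the sub-Gaussian assumption of Morningstar et al. (2022, Theorem 2).

**Assumption S.** For every $\theta$, the mean $\mu_\theta=\mathbb E_\nu\log p(X|\theta)$ is finite, and $Z_\theta=\log p(X|\theta)-\mu_\theta$ satisfies $\log\mathbb E_\nu e^{\lambda Z_\theta}\le\frac12s^2\lambda^2$ for all real $\lambda$.

The means $\mu_\theta$ are unrestricted. Throughout, $\sigma=\max(s,1)$, and $C$ is an absolute constant that may change between uses.

## 3 PAC-BAYES

For $m=1$, the classical bound (Alquier et al., 2016; Germain et al., 2016) says that with probability at least $1-\xi$, for all $q$,

$$
\mathcal P[q]\le\mathcal G_1[q]\le\mathrm{PAC}^1[q]+\tfrac12s^2\beta+\frac{\log(1/\xi)}{\beta n}.\tag{1}
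$$

Morningstar et al. treat the tuple $\Theta^m$ as one parameter. Their Theorem 1 gives

$$
\mathcal P[q]\le\mathcal G_m[q]\le\mathrm{PAC}^m[q]+\psi+\frac{\log(1/\xi)}{\beta mn},\qquad
\psi=\frac{\log\mathbb E_{\nu^n}\mathbb E_{r^m}e^{\beta mn\Delta}}{\beta mn}.\tag{2}
$$

Here $\Delta$ is the sample mean of $\log\frac1m\sum_jp(X|\Theta_j)$ minus its mean under $\nu$. Their Theorem 2 bounds $\psi$ by the slack quoted in the introduction. The additive $\log m$ in that estimate is easy to remove.

**Proposition 1.** *Under Assumption S, for all $\beta>0$ and $m\ge1$,*

$$
\psi\le\min\Big\{\tfrac12s^2\max(1,\beta m),\ \tfrac12s^2\beta m+\frac{\log m}{\beta m}\Big\}.
$$

(Proof in Appendix C.2.)

The factor $m$ is a more serious obstacle. If the model has one parameter value and $Z_\theta\sim\mathcal N(0,s^2)$, then $\psi=\frac12s^2\beta m$ exactly. So no estimate of $\psi$ that uses only Assumption S can bring the gap in (2) below order $s\sqrt{m\,\mathrm{KL}/n}$. To do better we have to replace (2) itself.

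## 4 A SHARP PAC$^m$-BAYES BOUND

The first inequality in (2) discards the Jensen gap. But a posterior can use its extra samples to overfit only if the samples disagree with one another, and disagreement creates a Jensen gap. We show that this gap pays for the overfitting.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Suppose Assumption S holds, $n,m\in\mathbb N$, $\xi\in(0,1)$, and $0<\beta m\le c/\sigma^4$. Then with probability at least $1-\xi$, simultaneously for all $q$,*

$$
\mathcal P[q]\le\mathrm{PAC}^m[q]+\tfrac12s^2\beta+\beta\exp\Big(-\frac{c}{\sigma^2\beta m}\Big)+\frac{\log(1/\xi)}{\beta n}.\tag{3}
$$

*Proof.* See Appendix C.1. *Sketch:* we reduce the $m$-sample exponential moment to the single-sample one by removing one sample at a time. Each removal incurs a penalty but no further KL cost. Up to an exponentially small term, the penalties sum to at most the Jensen gap. ∎

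The slack in (3) does not depend on $q$, so training is unchanged. Also $\mathrm{PAC}^m\le\mathrm{PAC}^1$, so (3) improves on (1) for every posterior, apart from the exponential remainder. Optimizing $\beta$ gives the following form.

**Corollary 1.** *Under Assumption S, fix any $n$, $m$ and $\xi$. With probability at least $1-\xi$, for all $q$ and with $\kappa=\mathrm{KL}[q]+\log(2/\xi)$,*

$$
\mathcal P[q]\le\overline{\mathcal G}_m[q]+C\sigma\sqrt{\frac\kappa n}+C\sigma^4\,\frac{m\kappa}{n}.\tag{4}
$$

For fixed $s$ and $\kappa$, taking $m\approx\sqrt n$ leaves a gap of order $n^{-1/2}$. The best worst-case estimate of $\psi$ would leave $n^{-1/4}$.

**Corollary 2.** *Under Assumption S, set $m=\lceil\sqrt n\rceil$ and $\beta=c/(\sigma^4m)$. Let $\hat q$ be a measurable minimizer of $\mathrm{PAC}^m$ over a family $\mathcal Q$. If a fixed $q^*\in\mathcal Q$ has finite risk and $\mathcal G_m[q^*]\le\mathcal P[q^*]+V/m$, then*

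$$
\mathbb E\,\mathcal P[\hat q]\le\mathcal P[q^*]+\frac{V+C\sigma^4(1+\mathrm{KL}[q^*])}{\sqrt n}.
$$

*One may take $V=\mathbb E_\nu\sqrt{3\,\mathbb E_{q^*}(w-1)^4\;\mathbb E_{q^*}w^{-2}}$, where $w=p(X|\Theta)/p_{q^*}(X)$.*

The moment condition concerns only the comparator $q^*$. Its risk has coefficient one, so the statement remains an excess risk bound under arbitrary misspecification. Arguing through (2) would balance $\sqrt{m/n}$ against $1/m$ and give at best $n^{-1/3}$.

## 5 AN EXTREMAL TOY EXAMPLE

The worst case is an ensemble of specialists, each of which memorizes the noise in its own part of the data.

Fix integers $1\le g\le M$ and $d\ge1$, and a number $L>1$. Put $\epsilon=g/M$. An observation $(\ell,v,y)$ is uniform on $[g]\times[d]\times\{\pm1\}$, so the label $y$ is pure noise. There are two kinds of parameter.

- A *specialist* $(\ell',z)\in[g]\times\{\pm1\}^d$ gives weight $L$ to observations with $\ell=\ell'$ and $y=z_v$, and weight $1$ to the rest.
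- A *background* parameter $\theta_0$ gives weight $\epsilon$ to every observation.

To obtain normalized likelihoods, divide all weights by $4gdL$ and put the remaining mass on one extra point of $\nu$-probability zero. The prior puts mass $1-\epsilon$ on $\theta_0$ and spreads the rest uniformly over the specialists.

Let $\hat z_\ell$ list the majority labels in the $d$ cells of group $\ell$, with ties resolved as $+1$. Consider the posterior with mass $1-\epsilon$ on $\theta_0$ and mass $1/M$ on each $(\ell,\hat z_\ell)$. It memorizes $gd$ labels at a KL cost of only $(gd/M)\log2$.

**Theorem 2.** *There are absolute constants $c',C'>0$ with the following property. Let $s\ge1$ and $n,m\in\mathbb N$. In each case below there is a finite model satisfying Assumption S in which, with probability at least $1/16$, some $q$ has the stated properties.*

*(a) If $1\le K\le n$: $\ \mathrm{KL}[q]\le K$ and $\mathcal P[q]-\overline{\mathcal G}_m[q]\ge c's\sqrt{K/n}$.*

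*(b) If $K\ge1$ and $C'e^{s^2/2}/m^2\le K/n\le1/(s^6m)$: $\ \mathrm{KL}[q]\le K$ and $\mathcal P[q]-\overline{\mathcal G}_m[q]\ge c's^4mK/n$.*

*(c) If $m,n\ge C'e^{s^2}$ and $\beta m\ge C'/s^4$: $\ \mathcal P[q]\ge\mathrm{PAC}^m[q]+c'/s^2$.*

*Proof.* See Appendix C.3. *Sketch:* with $L=e^{s^2}$, memorization gains order $s^2\sqrt{MK/n}$ and the Jensen gap costs order $M/m$. Optimize over $M$. ∎

Parts (a) and (b) match the two terms of (4), including their powers of $s$. If the lower restriction on $K/n$ in (b) fails, then $mK/n\le\sqrt{C'}e^{s^2/4}\sqrt{K/n}$, and (a) suffices. So for fixed $s\ge1$ and fixed $\xi<1/16$, the worst-case gap has order

$$
\sqrt{K/n}+mK/n
$$

throughout $1\le K\le n/(s^6m)$. Part (c) shows that $\beta m\asymp s^{-4}$ is a real transition. Below it the slack is $O(s^2\beta)$. Above it the slack stays bounded away from zero as $m$ and $n$ grow.

## 6 RELATED WORK

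The closest work is Morningstar et al. (2022), from which we take the loss, the assumption and the question. It builds on the second-order bounds of Masegosa (2020) and the multi-sample bounds of Burda et al. (2016). Zecchin et al. (2022) extend (2) to tempered logarithms and keep its $m$-sample exponential moment.

Predictively oriented posteriors (McLatchie et al., 2025) correspond, for the logarithmic score, to $m=\infty$. The guarantees there for that score assume that the empirical predictive risk converges uniformly over all $q\ll r$. Theorem 2(c) shows that Assumption S yields no such rate in terms of $s$ and $n$. Javeed et al. (2026) also study $m=\infty$ and split the excess risk of approximate minimizers into sampling, approximation, regularization and optimization terms.

McLatchie et al. (2026) analyze an $m$-particle Gibbs posterior. Their Theorem 1 again assumes uniform convergence. Their Theorem 2 already contains the trade-off $m\,\mathrm{KL}/n+1/m$ and the choice $m\asymp\sqrt n$. It bounds the expected Rényi divergence of order $\alpha<1$ for that one posterior, with the comparator's KL divergence from $\nu$ multiplied by $\alpha/(1-\alpha)$. It needs no sub-Gaussian assumption, but it does not bound the predictive risk. Theorem 1 bounds the predictive risk itself, for all posteriors at once.

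For log-likelihoods confined to an interval of length $B$, Rademacher contraction over a KL ball (as in Meir and Zhang, 2003) gives a gap of order $e^B\sqrt{\kappa/n}$ at $m=\infty$. Corollary 1 reduces the factor $e^B$ to $B^2e^{B/2}$ (Appendix B.2).

Our proof borrows several ideas. Replacing one observation at a time follows the proof of the contraction principle (Ledoux and Talagrand, 1991). Comparing free energies across system sizes is inspired by Guerra and Toninelli (2002), and sharing one information budget among sample sizes by Albanese et al. (1996). Our correction term is a bias cancellation in the spirit of Nowozin (2018). Absorbing fluctuations into a negative term is the offset idea of Liang et al. (2015). Moment bounds of order $1/m$ on the Jensen gap are standard (Maddison et al., 2017).

## 7 CONCLUSION

The PAC$^m$ loss generalizes better than its original analysis indicates. The cost of extra samples enters only through the term $m\,\mathrm{KL}/n$, and that term cannot be removed. The reason is that the disagreement which lets an ensemble overfit also makes its multi-sample loss pessimistic.

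## A Quick Reference: Comparing the Bounds

The table gives the order of the bound on $\mathcal P-\overline{\mathcal G}_m$ over $\mathrm{KL}[q]\le K$. We fix $s\ge1$ and $\xi<1/16$, optimize $\beta$, and take $m\ge2$ and $1\le K\le n/(s^6m)$.

| Result | Order |
|---|---|
| Morningstar et al. (2022), Theorems 1 and 2 | $\log m+\sqrt{mK/n}$ |
| Limit of any worst-case estimate of $\psi$ | at least $\sqrt{mK/n}$ |
| Corollary 1 | $\sqrt{K/n}+mK/n$ |
| Lower bound, Theorem 2 | $\sqrt{K/n}+mK/n$ |

## B FAQ

### B.1 Why is the confidence term in (3) larger than in (2)?

It has to be. In the one-parameter Gaussian example of Section 3, $\mathcal P-\overline{\mathcal G}_m\sim\mathcal N(0,s^2/n)$ for every $m$. A bound $as^2\beta+b\log(1/\xi)/(\beta n)$ valid for all $n$, $\xi$ and small $\beta$ therefore needs $ab\ge\frac12$. The leading terms of (3) attain equality.

### B.2 Does the result say anything about $m=\infty$?

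It does whenever the empirical Jensen gap can be controlled. Suppose $\log p$ lies in an interval of length $B\ge2$, so that we may take $s=B/2$. At each $x$, the weights $w=p(x|\Theta)/p_q(x)$ have mean one and lie in some interval $[a,e^Ba]$. Hence $\operatorname{Var}w\le e^Ba$. Their $m$-sample mean $\bar w$ satisfies

$$
-\mathbb E\log\bar w=\mathbb E[\bar w-1-\log\bar w]\le\mathbb E\frac{(\bar w-1)^2}{\bar w},\tag{5}
$$

so $\overline{\mathcal G}_m\le\overline{\mathcal P}+e^B/m$. Fix $K$ with $\kappa=K+\log(2/\xi)\le n$, and use (4) with $m=\lceil B^{-2}\sqrt{e^Bn/\kappa}\,\rceil$. With probability at least $1-\xi$, every $q$ with $\mathrm{KL}[q]\le K$ satisfies

$$
\mathcal P[q]\le\overline{\mathcal P}[q]+CB^2e^{B/2}\sqrt{\kappa/n}.
$$

### B.3 What are the limitations?

We have not optimized $c$, and the value our proof gives is too small for numerical certificates. Our proof also uses both tails in Assumption S, whereas the estimates of $\psi$ use only $\lambda>0$.

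## C Proofs

We write $\|\cdot\|_t$ for the norm of $L_t(\nu)$. For $u\ge2$ we also use the Orlicz norm

$$
\|f\|_{(u)}=\inf\{A>0:\ \mathbb E_\nu e^{u|f|/A}\le e^u\}.
$$

All norms are taken in $x$ with the parameters held fixed. Supporting lemmas are in Appendix C.4.

### C.1 Proof of Theorem 1

Fix $u\ge1152\sigma^2$, and put $T=\sigma\sqrt u$ and $u'=u/(u-1)$. Suppose for now that $\beta mT\le\frac1{16}$. We choose $u$ in Step 4.

We may assume $\mathbb E_qe^{\mu_\Theta}<\infty$. Otherwise, restricting $q$ to $\{\mu_\theta\le N\}$ and applying Jensen's inequality gives $\mathbb E_\nu\log p_q\ge\log\mathbb E_q[e^{\mu_\Theta};\mu_\Theta\le N]\to\infty$, so $\mathcal P[q]=-\infty$. Under this assumption $\log p_q=\log\mathbb E_qe^{\mu_\Theta}+\log\mathbb E_ae^{Z_\Theta}$, where $a\propto e^{\mu}q$. This is integrable by Lemma 1.

**Step 1: a path from one sample to $m$ samples.** For $1\le k\le m$, a tuple $\theta^k$ and a point $x$, define

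$$
\pi_j=\frac{p(x|\theta_j)}{\sum_{l\le k}p(x|\theta_l)},\qquad D_k=\sum_{j\le k}\Big(\pi_j-\frac1k\Big)^2\in[0,1],
$$

$$
F_k=\log\frac1k\sum_{j\le k}p(x|\theta_j)+\tau_kD_k,\qquad\tau_k=\frac{m-k}{2(m+1)}.
$$

The correction $\tau_kD_k$ vanishes at $k=1$ and at $k=m$. Put $f_k=F_k-\mathbb E_\nu F_k$. Up to a constant in $x$, $F_k$ equals $\log\sum_ja_je^{Z_{\theta_j}}+\tau_kD_k$, with probability weights $a_j\propto e^{\mu_{\theta_j}}$. Lemma 1 therefore gives

$$
\|f_k\|_{(u)}\le2(T+1)\le4T.\tag{6}
$$

For a function $h$ of $k-1$ parameters, let $\mathsf Ah(\theta^k)=\frac1k\sum_jh(\theta_{-j})$, where $\theta_{-j}$ omits the $j$th entry. Set $\Gamma_1=0$, and for $k\ge2$ set

$$
Y_k=k(F_k-\mathsf AF_{k-1}),\qquad e_k=44\beta T\,\|Y_k-\mathbb E_\nu Y_k\|_{u'},\qquad\Gamma_k=\mathsf A\Gamma_{k-1}+e_k.
$$

The penalties $e_k$ and $\Gamma_k$ are bounded nonnegative functions of $\theta^k$ alone. Define

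$$
\mathcal Z_k=\mathbb E_{r^k}\exp\Big(\beta k\sum_{i=1}^n\big[f_k(\Theta^k,X_i)-\Gamma_k(\Theta^k)\big]\Big).
$$

**Step 2: removing a sample.** We claim that for $2\le k\le m$,

$$
\mathbb E\,\mathcal Z_k^{1/k}\le\mathbb E\,\mathcal Z_{k-1}^{1/(k-1)}.\tag{7}
$$

Apply Lemma 2 with $\alpha=1/k$, $h'=\beta kf_k$, $h=\beta k\,\mathsf Af_{k-1}$ and $b=4\beta kT\le\frac14$. Its hypotheses hold by (6), and its penalty $11b\|h'-h\|_{u'}$ equals $\beta ke_k$.

Fix $i$ and condition on the other observations. Absorb into the measure $r^k$ every factor of the integrand except $\exp(\beta k[f_k(\cdot,X_i)-e_k])$. The resulting measure is almost surely finite, since its mass has finite expectation. By Lemma 2, replacing $f_k(\cdot,X_i)-e_k$ with $\mathsf Af_{k-1}(\cdot,X_i)$ can only increase the expected $k$th root. Doing this for $i=1,\dots,n$ in turn gives

$$
\mathbb E\,\mathcal Z_k^{1/k}\le\mathbb E\Big(\mathbb E_{r^k}\prod_{j=1}^kG(\Theta_{-j})^{1/(k-1)}\Big)^{1/k},
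$$

where $G$ is the integrand of $\mathcal Z_{k-1}$.

The Loomis–Whitney case of Finner's (1992) inequality states that for any nonnegative measurable $G$,

$$
\mathbb E_{r^k}\prod_{j=1}^kG(\Theta_{-j})^{1/(k-1)}\le\big(\mathbb E_{r^{k-1}}G\big)^{k/(k-1)}.
$$

This proves (7). Since $f_1=Z_\theta$, iteration yields

$$
\mathbb E\,\mathcal Z_m^{1/m}\le\mathbb E\,\mathcal Z_1\le e^{n\beta^2s^2/2}.
$$

**Step 3: change of measure.** By Markov's inequality, with probability at least $1-\xi$,

$$
\tfrac1m\log\mathcal Z_m\le\tfrac12n\beta^2s^2+\log(1/\xi).
$$

We work on this event, which does not involve $q$. The Donsker–Varadhan inequality states that $\mathbb E_{q^m}h\le m\,\mathrm{KL}[q]+\log\mathbb E_{r^m}e^h$.

By (6) and $4T\le u$, almost surely $\mathbb E_{r^m}e^{|f_m(\cdot,X_i)|}<\infty$ for each $i$. Hence $f_m(\cdot,X_i)$ is $q^m$-integrable for every $q$ with finite KL. Since $\tau_m=0$,

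$$
\mathcal G_m[q]=\overline{\mathcal G}_m[q]+\frac1n\sum_i\mathbb E_{q^m}f_m(\Theta^m,X_i).
$$

If these two risks are $+\infty$, there is nothing to prove. Otherwise apply Donsker–Varadhan to the exponent of $\mathcal Z_m$ and divide by $\beta mn$. Because $\mathbb E_{q^m}\Gamma_m=\sum_{k=2}^m\mathbb E_{q^k}e_k$, we obtain

$$
\mathcal G_m[q]\le\mathrm{PAC}^m[q]+\tfrac12s^2\beta+\frac{\log(1/\xi)}{\beta n}+\sum_{k=2}^m\mathbb E_{q^k}e_k.\tag{8}
$$

**Step 4: paying the penalties.** With $w=p(X|\Theta)/p_q(X)$, put

$$
\chi[q]=\mathbb E_\nu\mathbb E_q\min\{(w-1)^2,\ m|w-1|\}.
$$

Apply Lemma 4 to each tuple, and then Lemma 5 at each $x$. This gives an absolute constant $C_0\ge4$, independent of $u$, such that

$$
\sum_{k=2}^m\mathbb E_{q^k}e_k\le C_0\beta T^2\big(\chi[q]+e^{-u/8}\big).\tag{9}
$$

Lemma 6, applied at each $x$, gives

$$
\mathcal G_m[q]-\mathcal P[q]\ge\frac{\chi[q]}{4m}.\tag{10}
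$$

Now choose $u=1/(4C_0\sigma^2\beta m)$, so that $C_0\beta T^2=1/(4m)$. Then $\beta mT\le\beta mT^2\le\frac1{16}$, as required. The hypothesis $\beta m\le c/\sigma^4$ gives $u\ge\sigma^2/(4C_0c)$. For a sufficiently small absolute $c$ we therefore have

$$
u\ge1152\sigma^2,\qquad C_0u^2e^{-u/8}\le e^{-u/16},\qquad\frac u{16}\ge\frac c{\sigma^2\beta m}.
$$

On combining (8), (9) and (10), the terms in $\chi[q]$ cancel. Since $T^2\le u^2$, the remaining penalty is at most $\beta e^{-u/16}$. This proves (3). ∎

### C.2 Proofs of Proposition 1 and the Corollaries

**Proposition 1.** Put $\lambda=\beta m$. For a fixed tuple let $U=\log\sum_ja_je^{Z_{\theta_j}}$, with $a_j$ as above. Then $\Delta$ is the sample mean of $U-\mathbb E_\nu U$, and $\mathbb E_\nu U\ge0$ by Jensen's inequality. Hence $\psi\le\sup_{\theta^m}\lambda^{-1}\log\mathbb E_\nu e^{\lambda U}$. Apply Assumption S after each of the following bounds.

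- If $\lambda\ge1$, then $e^{\lambda U}\le\sum_ja_je^{\lambda Z_{\theta_j}}$.
- If $\lambda\le1$, then $\mathbb E_\nu e^{\lambda U}\le(\mathbb E_\nu e^U)^\lambda$.
- For any $\lambda>0$, $e^{\lambda U}\le\sum_je^{\lambda Z_{\theta_j}}$. ∎

**Corollary 1.** For each integer $h\ge\log(2/\xi)$, apply Theorem 1 with failure probability $e^{-h}$ and

$$
\beta_h=\min\big\{\sigma^{-1}\sqrt{h/n},\ c/(\sigma^4m)\big\}.
$$

The failure probabilities sum to less than $\xi$. Given $q$, take $h=\lceil\kappa\rceil\le3\kappa$. Then $\mathcal P[q]-\overline{\mathcal G}_m[q]\le2h/(\beta_hn)+\frac32\sigma^2\beta_h$, which implies (4). ∎

**Corollary 2.** Use $\mathrm{PAC}^m[\hat q]\le\mathrm{PAC}^m[q^*]$ in (3) and integrate the tail bound:

$$
\mathbb E\,\mathcal P[\hat q]\le\mathcal G_m[q^*]+\frac{\mathrm{KL}[q^*]+1}{\beta n}+\tfrac32\sigma^2\beta.
$$

Substituting $m$ and $\beta$ gives the claim. The value of $V$ follows from (5) and Cauchy–Schwarz, since $\mathbb E(\bar w-1)^4\le3\,\mathbb E(w-1)^4/m^2$ and $\mathbb E\bar w^{-2}\le\mathbb Ew^{-2}$. ∎

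### C.3 Proof of Theorem 2

Take the model and the posterior $q$ of Section 5, with $N=gd\le n$ cells. Then $\mathrm{KL}[q]\le N/M$.

**The gain from memorization.** Up to the common normalization,

$$
p_q(\ell,v,y)=\epsilon(2-\epsilon)+\frac{L-1}M\,\mathbf 1\{y=\hat z_{\ell v}\}.
$$

Let $S_{\ell v}$ be the sum of the labels observed in cell $(\ell,v)$, and let $W=\sum_{\ell,v}|S_{\ell v}|$. The indicator has $\nu$-mean $\frac12$ and sample mean $\frac12+W/(2n)$. Therefore

$$
\mathcal P[q]-\overline{\mathcal P}[q]=\frac{AW}{2n},\qquad A=\log\Big(1+\frac{L-1}{g(2-\epsilon)}\Big).
$$

Each cell sum has $\mathbb ES^2=n/N$ and $\mathbb ES^4\le4(n/N)^2$. By Hölder's inequality $\mathbb E|S|\ge\frac12\sqrt{n/N}$. Thus $\mathbb EW\ge\frac12\sqrt{Nn}$, while $\mathbb EW^2\le Nn$. The Paley–Zygmund inequality gives $W\ge\frac14\sqrt{Nn}$ with probability at least $\frac1{16}$. On that event,

$$
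\mathcal P[q]-\overline{\mathcal P}[q]\ge\frac A8\sqrt{N/n}.\tag{11}
$$

**Part (a).** Take $g=M=1$, $d=\lfloor K\rfloor$ and $L=e^{2s}$. Each specialist has $Z_\theta=\pm s$ with equal probability, so Assumption S holds. The posterior is a point mass, so $\overline{\mathcal G}_m=\overline{\mathcal P}$. Since $A=2s$, (11) proves (a).

**Setup for (b) and (c).** Take $L=e^{s^2}$ and $g=\lceil e^{s^2/2}\rceil$. A centered Bernoulli variable with parameter $\varrho<\frac12$ is sub-Gaussian with variance proxy

$$
\frac{1-2\varrho}{2\log((1-\varrho)/\varrho)}
$$

(Kearns and Saul, 1998; Berend and Kontorovich, 2013). For $\varrho=1/(2g)$ this is at most $1/(2\log g)\le s^{-2}$. A specialist's $Z_\theta$ is $s^2$ times such a variable, and $Z_{\theta_0}=0$. So Assumption S holds. Moreover

$$
A\ge\log\big(1+\tfrac18e^{s^2/2}\big)\ge\tfrac18\log\big(1+e^{s^2/2}\big)\ge s^2/16.
$$

Write $\eta=M/m$ and $N_0=n(512\eta/s^2)^2$, and suppose that

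$$
M\ge g,\qquad\eta\le2^{-10}s^{-2},\qquad N_0\ge g.\tag{12}
$$

Choose $d=\lceil N_0/g\rceil$, so that $N_0\le N\le2N_0\le n$. The right side of (11) is then at least $4\eta$.

Next we bound the empirical Jensen gap. At every $x$ in the support of $\nu$, the weights $w=p(x|\Theta)/p_q(x)$ lie in $[1/(3L),M]$, $q$-almost surely. In particular $\mathbb Ew^2\le M$, so $\mathbb Ee^{-tw}\le e^{-t+t^2M/2}$ for $t\ge0$. Chernoff's bound at $t=1/(2M)$ gives $\Pr(\bar w<\frac12)\le e^{-1/(8\eta)}\le128\eta^2$. Since $t-1-\log t\le(t-1)^2$ for $t\ge\frac12$,

$$
-\mathbb E\log\bar w\le\eta+128\eta^2\log(3L)\le2\eta.
$$

Hence, under (12) and with probability at least $\frac1{16}$,

$$
\mathcal P[q]-\overline{\mathcal G}_m[q]\ge2\eta,\qquad\mathrm{KL}[q]\le\frac{2N_0}M=\frac{2^{19}n\eta}{s^4m}.\tag{13}
$$

**Part (b).** Take $M=\lfloor2^{-19}s^4m^2K/n\rfloor$. If $C'\ge2^{22}$, then $M\ge4g$. Also $\eta\le2^{-19}s^{-2}$ and $N_0\ge MK/4\ge g$, so (12) holds. Now (13) gives $\mathrm{KL}[q]\le K$ and a gap of at least $2^{-19}s^4mK/n$.

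**Part (c).** Take $M=\lfloor2^{-10}m/s^2\rfloor$. For large enough $C'$ we have $M\ge g$, $\eta\ge2^{-11}s^{-2}$ and $N_0\ge n/(16s^8)\ge g$, so (12) holds. If also $C'\ge2^{19}$, then (13) gives $\mathrm{KL}[q]/(\beta n)\le\eta$. Therefore $\mathcal P[q]-\mathrm{PAC}^m[q]\ge\eta$. ∎

### C.4 Lemmas

**Lemma 1 (The Orlicz norm).** *Let $u\ge2$.*

*(a) $\|\cdot\|_{(u)}$ is a norm, monotone in $|f|$, with $\|1\|_{(u)}=1$ and $\|f\|_u\le\|f\|_{(u)}$.*

*(b) Under Assumption S, $\|Z_\theta\|_{(u)}\le\sigma\sqrt u$.*

*(c) If $\|h_\theta\|_{(u)}\le A\le u$ for all $\theta$, then $\|\log\mathbb E_ae^{h_\Theta}\|_{(u)}\le A$ for every probability measure $a$.*

*Proof.* (a) This is the Luxemburg norm of the Young function $(e^{ut}-1)/(e^u-1)$. The last claim follows from $t^u\le e^{u(t-1)}$ for $t\ge0$.

(b) With $\lambda=\sqrt u/\sigma$, we have $\mathbb E_\nu e^{\lambda|Z_\theta|}\le2e^{u/2}\le e^u$.

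(c) Jensen's inequality gives both $|\log\mathbb E_ae^h|\le\log\mathbb E_ae^{|h|}$ and $(\mathbb E_ae^{|h|})^{u/A}\le\mathbb E_ae^{u|h|/A}$. Take $\mathbb E_\nu$. ∎

**Lemma 2 (Replacement).** *Let $u\ge2$, $u'=u/(u-1)$ and $\alpha\in(0,1]$, and let $\rho$ be a finite nonzero measure. Let $h_\theta(x)$ and $h'_\theta(x)$ be jointly measurable. Suppose that for every $\theta$ both have $\nu$-mean zero and $\|\cdot\|_{(u)}$-norm at most $b$, where $0<b\le\frac14$. Put $\Pi_\theta=11b\|h'_\theta-h_\theta\|_{u'}$. Then*

$$
\mathbb E_\nu\Big(\int e^{h'_\theta-\Pi_\theta}\,d\rho\Big)^\alpha\le\mathbb E_\nu\Big(\int e^{h_\theta}\,d\rho\Big)^\alpha.
$$

*Proof.* Normalize $\rho$ to have mass one. Call the left integral $I'$ and the right one $I$. By concavity, $(I')^\alpha\le I^\alpha+\alpha I^{\alpha-1}(I'-I)$. So it suffices to show, for each $\theta$, that

$$
\mathbb E_\nu\big[I^{\alpha-1}e^{h'_\theta}\big]\le e^{\Pi_\theta}\,\mathbb E_\nu\big[I^{\alpha-1}e^{h_\theta}\big].
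$$

Put $f=(\alpha-1)\log I+h'_\theta$, $g=h'_\theta-h_\theta$ and $\omega=e^f/\mathbb E_\nu e^f$. By Jensen's inequality, $\mathbb E_\nu g=0$ and Hölder's inequality,

$$
\log\frac{\mathbb E_\nu e^f}{\mathbb E_\nu e^{f-g}}=-\log\mathbb E_\nu[\omega e^{-g}]\le\mathbb E_\nu[(\omega-1)g]\le\|\omega-1\|_u\|g\|_{u'}.
$$

Lemma 1(c) gives $\|f\|_{(u)}\le2b$. Then $|\log\mathbb E_\nu e^f|\le\log\mathbb E_\nu e^{|f|}\le2b$, so $\|\log\omega\|_{(u)}\le4b$. Since $4b\le1$, convexity gives

$$
|\omega-1|\le e^{|\log\omega|}-1\le4b\,e^{|\log\omega|/(4b)}.
$$

Thus $\|\omega-1\|_u\le4eb\le11b$. ∎

The next two lemmas use the notation of Appendix C.1. Fix $2\le k\le m$ and a tuple $\theta^k$, and abbreviate

$$
Y=Y_k,\qquad D=D_k,\qquad\pi_*=\max_j\pi_j,\qquad R=D\pi_*,\qquad H=\sum_j\pi_j^2=D+\tfrac1k.
$$

A subscript $-j$ denotes the same quantity computed without sample $j$. Implied constants in $O(\cdot)$ are absolute.

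**Lemma 3 (Cancellation).** *(a) If $D\le\frac1{16}$, then $|Y|\le CR$. (b) In all cases, $|Y+\log(1-\pi_*)|\le C$.*

*Proof.* Put $\delta_j=\pi_j-\frac1k$ and $\gamma=\frac k{k-1}$. Direct computation gives

$$
Y=-\sum_j\log(1-\gamma\delta_j)+k\tau_kD-\tau_{k-1}\sum_jD_{-j},\qquad D_{-j}=\frac{D-\gamma\delta_j^2}{(1-\pi_j)^2}.
$$

(a) Here $|\gamma\delta_j|\le\frac12$ and $\pi_j\le\frac34$. We also have $\sum_j\delta_j=0$, $|\delta_j|\le\pi_*$, $\gamma-1\le2\pi_*$ and $H\le\pi_*$. Taylor expansion therefore gives

$$
-\sum_j\log(1-\gamma\delta_j)=\tfrac12\gamma^2D+O\Big(\sum_j|\delta_j|^3\Big)=\tfrac12D+O(R),
$$

$$
\sum_jD_{-j}=D\sum_j\big(1+2\pi_j+O(\pi_j^2)\big)-\gamma\sum_j\delta_j^2\big(1+O(\pi_j)\big)=(k+1)D+O(R).
$$

The terms of order $D$ cancel, because $k\tau_k-(k+1)\tau_{k-1}=-\frac12$.

(b) The logarithmic part of $Y$ equals $-\sum_j\log(1-\pi_j)+k\log(1-\frac1k)$. All weights except one largest are at most $\frac12$, so this is $-\log(1-\pi_*)+O(1)$. The rest of $Y$ equals

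$$
k(\tau_k-\tau_{k-1})D+\tau_{k-1}\sum_j(D-D_{-j}).
$$

The first term is at most $\frac12$ in absolute value. From $H=\pi_j^2+(1-\pi_j)^2H_{-j}$ we get $|H-H_{-j}|\le2\pi_j$. Hence $\sum_j|D-D_{-j}|\le2+\frac1{k-1}\le3$. ∎

**Lemma 4 (Size of one penalty).** *Under Assumption S, if $u\ge1152\sigma^2$, then*

$$
\|Y-\mathbb E_\nu Y\|_{u'}\le CT\Big(\mathbb E_\nu\big[D^{3/2}+D/k\big]+e^{-u/8}k^{-3/2}\Big).
$$

*Proof.* **(i) $Y$ is close to a constant.** Order the samples so that $\mu_{\theta_1}\ge\dots\ge\mu_{\theta_k}$. For nonempty $I\subseteq[k]$, put $S_I=\sum_{j\in I}p(x|\theta_j)$ and $M_I=\sum_{j\in I}e^{\mu_{\theta_j}}$. Lemma 1 gives $\|\log(S_I/M_I)\|_{(u)}\le T$.

Let $J=\{2,\dots,k\}$, and let $I_1$ and $I_2$ be the odd and the even indices. The ordering gives $M_{I_1}\ge M_{I_2}\ge M_J/2$. Let $S^-$ be $S_{[k]}$ with its largest term removed. Then

$$
\min(S_{I_1},S_{I_2})\le S^-\le S_J,
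$$

and so $\|\log(S^-/M_J)\|_{(u)}\le3T+\log2$. Since $1-\pi_*=S^-/S_{[k]}$, Lemma 3(b) gives

$$
\|Y-y_0\|_u\le CT,\qquad y_0=\log(M_{[k]}/M_J).
$$

**(ii) Localization.** Put $u''=u/(u-2)$. We show that

$$
\|Y-\mathbb E_\nu Y\|_{u'}\le CT\|R\|_{u''}.\tag{14}
$$

The left side is at most $2\|Y-y\|_{u'}$ for any constant $y$. Let $E=\{x:D>\frac1{16}\}$. Since $\pi_*\ge H\ge D$, we have $\mathbf 1_E\le256R$.

If $\nu(E)>\frac12$, then $\|R\|_{u''}\ge\frac1{512}$, and (14) follows from (i).

If $\nu(E)\le\frac12$, then Lemma 3(a) gives $|Y|\le C$ on a set of measure at least $\frac12$. Together with (i), this forces $|y_0|\le CT$ and hence $\|Y\|_u\le CT$. Since $1/u'=1/u+1/u''$, Hölder's inequality gives

$$
\|Y\|_{u'}\le C\|R\|_{u'}+\|Y\|_u\|\mathbf 1_E\|_{u''}\le CT\|R\|_{u''}.
$$

**(iii) Passing to $L_1$.** Interpolation between $L_1$ and $L_2$ gives

$$
\|R\|_{u''}\le\|R\|_1^{1-4/u}\|R\|_2^{4/u}\le e\|R\|_1+e^{1-u/4}\|R\|_2.\tag{15}
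$$

For the second inequality, consider separately whether or not $\|R\|_2\le e^{u/4}\|R\|_1$.

Let $a_j\propto e^{\mu_{\theta_j}}$ and $a'_j\propto a_j^2$ be probability weights. Then $H=e^U\sum_ja_j^2$, where

$$
U=\log\sum_ja'_je^{2Z_{\theta_j}}-2\log\sum_ja_je^{Z_{\theta_j}}.
$$

Lemma 1 with $u_0=144\sigma^2$ gives $\|U\|_{(u_0)}\le48\sigma^2$. Hence $\mathbb E_\nu e^{3U}\le e^{144\sigma^2}$, and by Jensen's inequality $\mathbb E_\nu e^{3U/2}\ge e^{-72\sigma^2}$. Since $R\le H^{3/2}$,

$$
\|R\|_2\le\|H^{3/2}\|_2\le e^{144\sigma^2}\|H^{3/2}\|_1\le2e^{u/8}\big(\mathbb E_\nu D^{3/2}+k^{-3/2}\big).
$$

Finally, $\pi_*\le\sqrt D+\frac1k$, so $R\le D^{3/2}+D/k$. Substitute both bounds into (15) and then into (14). ∎

In the last two lemmas, $w_1,w_2,\dots$ are independent copies of a positive variable $w$ with mean one, and $\bar w_k$ is the mean of the first $k$. Put $y=|w-1|$ and $\chi=\mathbb E\min(y^2,my)$.

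**Lemma 5 (Total dispersion).** *Let $D_k$ be computed from $\pi_j=w_j/(k\bar w_k)$. Then*

$$
\sum_{k=2}^m\mathbb E\big[D_k^{3/2}+D_k/k\big]\le C\chi.
$$

*Proof.* Fix $k\le m$. Put $z_j=\min(|w_j-1|/k,1)$, $a=\chi/k$ and $b_k=k\,\mathbb Ez_1^3$. Then $k\,\mathbb Ez_1^2\le a$. Since $D_k=\sum_j(w_j-\bar w_k)^2/(k\bar w_k)^2$ and $D_k\le1$,

$$
D_k\le4\sum_jz_j^2+\mathbf 1\{\bar w_k<\tfrac12\}.
$$

Independence and Jensen's inequality give

$$
\mathbb E\Big(\sum_jz_j^2\Big)^{3/2}\le\sum_j\mathbb E\Big[z_j^2\Big(z_j+\Big(\sum_{l\ne j}z_l^2\Big)^{1/2}\Big)\Big]\le b_k+a^{3/2}.
$$

Suppose $a\le\frac14$, and let $v_j=\min(w_j-1,k)/k$. Then $|v_j|=z_j$ and $\mathbb E\sum_jv_j\ge-\mathbb E[y;\,y>k]\ge-a$. So $\bar w_k<\frac12$ implies $|\sum_j(v_j-\mathbb Ev_j)|>\frac14$. By Chebyshev's inequality this has probability at most $16a$.

Rosenthal's (1970) inequality states that independent centered variables $\zeta_j$ satisfy

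$$
\mathbb E\Big|\sum_j\zeta_j\Big|^3\le C\Big(\sum_j\mathbb E|\zeta_j|^3+\Big(\sum_j\mathbb E\zeta_j^2\Big)^{3/2}\Big).
$$

So the same probability is also at most $C(b_k+a^{3/2})$. When $a>\frac14$ we use $D_k\le1$. In all cases,

$$
\mathbb ED_k\le20\chi/k,\qquad\mathbb ED_k^{3/2}\le C\big(b_k+\min\{1,(\chi/k)^{3/2}\}\big).
$$

It remains to sum over $k$. The first bound gives $\sum_k\mathbb ED_k/k\le C\chi$. Comparison with an integral gives $\sum_{k\ge1}\min\{1,(\chi/k)^{3/2}\}\le3\chi$. Splitting at $k=y$ gives $\sum_{k\le m}k\min(y/k,1)^3\le3\min(y,m)^2$, so $\sum_{k\le m}b_k\le3\chi$. ∎

**Lemma 6 (Jensen gap).** *$-\mathbb E\log\bar w_m\ge\chi/(4m)$.*

*Proof.* For $v>-1$, Frullani's integral gives

$$
\phi(v):=v-\log(1+v)=\int_0^\infty\big(e^{-tv}-1+tv\big)e^{-t}\,\frac{dt}t,
$$

and the integrand is nonnegative. Put $v_j=(w_j-1)/m$, $S=\sum_{j\le m}v_j=\bar w_m-1$, and $\delta_t=\mathbb E[e^{-tv_1}-1+tv_1]\ge0$. Since the $v_j$ are independent and centered,

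$$
\mathbb E\big[e^{-tS}-1+tS\big]=(1+\delta_t)^m-1\ge m\delta_t.
$$

By Tonelli's theorem, $-\mathbb E\log\bar w_m=\mathbb E\phi(S)\ge m\,\mathbb E\phi(v_1)$. The claim follows from $\phi(v)\ge\frac14\min(v^2,|v|)$. ∎
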